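# Clustering by Pairing: A Short Proof of the Balcan–Blum–Gupta Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every $c$-approximation to a clustering objective is $\epsilon$-close to an unknown target clustering. Balcan, Blum and Gupta proved that a clustering $O(\epsilon)$-close to the target can then be found in polynomial time. Their theorem covers $k$-median and $k$-means for every constant $c>1$, and min-sum for every constant $c>2$ when the target clusters are large. For $k$-median with large clusters they achieve error below $\epsilon$.

We give a shorter proof of all these statements. A maximal matching separates the clusters, and one greedy algorithm then recovers them for all three objectives. For min-sum the argument works for every $c>1$, provided that the target clusters are large or the optimal cost is known up to a constant factor. For $k$-median with large clusters, we show that the centers of any 7-approximation already give error below $\epsilon$.

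## 1 Introduction

A clustering objective often stands in for something that cannot be measured, namely agreement with a correct labeling of the data. Balcan, Blum and Gupta [BBG09] studied instances on which this substitution is justified. An instance has the $(1+\alpha,\epsilon)$-*property* if every $(1+\alpha)$-approximate solution misclassifies less than an $\epsilon$ fraction of the $n$ points. They showed that such instances can be clustered accurately, even when finding a $(1+\alpha)$-approximation is NP-hard.

This paper gives a short proof of their theorem, in the following form.

**Theorem 1.1.** *Suppose an instance has the $(1+\alpha,\epsilon)$-property, where $\alpha>0$ and $\epsilon$ are given and $\epsilon n$ is a positive integer. In polynomial time we can find a clustering that is:*

*(a) $O(\epsilon+\epsilon/\alpha)$-close to the target, for $k$-median and for $k$-means;*

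*(b) $\epsilon$-close to the target, for $k$-median, if all target clusters have at least $(2+8/\alpha)\epsilon n$ points;*

*(c) $O(\epsilon+\epsilon/\alpha)$-close to the target, for balanced $k$-median if all target clusters have at least $(5+92/\alpha)\epsilon n$ points, and for min-sum if they have at least $(5+184/\alpha)\epsilon n$ points. No size assumption is needed if the optimal cost is given up to a constant factor.*

The error $O(\epsilon+\epsilon/\alpha)$ is written $O(\epsilon/\alpha)$ in [BBG09], where $\alpha$ is treated as bounded. Our size assumptions are weaker than theirs. For (b) they require $(3+10/\alpha)\epsilon n+2$ points when the optimal cost is known and $(4+15/\alpha)\epsilon n+2$ otherwise. For (c) they require more than $(6+120/\alpha')\epsilon n$ points, where the approximation factor is $1+\alpha'$ for balanced $k$-median and $2(1+\alpha')$ for min-sum. In the latter case our $\alpha$ equals $1+2\alpha'$, so $184/\alpha<92/\alpha'$.

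The proof is simpler in three places.

* **We move points in pairs.** Moving many points need not change a clustering much, since the moves may merely rename the clusters. In [BBG09] this is handled by Lemma A.1, a case analysis of singletons, doubletons, arborescences and cycles. We give each moved point its own partner in the destination cluster. Each pair then forces an error under every renaming, and that lemma is no longer needed.
* **One greedy lemma serves all objectives.** Min-sum needs no separate algorithm based on common neighbors and growing components, and no reduction to balanced $k$-median.
* **Error below $\epsilon$ needs no clean-up phase.** An averaging inequality replaces the common-neighbor graph and the reassignment by median distances.

The only outside results we use are constant-factor approximations for $k$-median and $k$-means, which [BBG09] also uses. They do not contain the difficulty: on instances with the property, a constant-factor approximation can misclassify almost half the points [BBG09, Theorem A.1]. Part (a) uses them only to estimate the optimal cost, and part (c) does not use them. Remark 3.1 removes them from (b), at a size threshold still below that of [BBG09] for unknown optimal cost.

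### 1.1 Related Work

**Work on approximation stability:** The closest work is [BBG09] and its journal version [BBG13]. Our statement numbers and constants refer to the former. Roughgarden [Rou14] gives an exposition for $k$-median, and Gupta, Roughgarden and Seshadhri [GRS14] connect the problem to triangle-dense graphs. Awasthi et al. [ABB+19] extend the common-neighbor and median-distance steps to instances with outliers. Balcan and Braverman [BB09] strengthened the min-sum result, reaching all $c>1$ and treating small clusters, so we do not claim those ranges as new.

Several of our ingredients come from [BBG09]:

* defining good points by Markov's inequality;
* the greedy algorithm, and charging the good points it misses to the bad points it takes;
* measuring a min-sum cluster by its size times its radius;
* finding the scale by an approximation algorithm, or by increasing a guess until enough points are covered;
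* the relabeling argument in Lemma 3.3, which adapts their Lemma 3.1(a).

Everything we need from these ideas is proved below.

**Work on approximating the objective:** Large clusters are known to make stable instances easier. Schalekamp, Yu and van Zuylen [SYZ10] showed that the algorithm of [BBG09] then gives a constant-factor approximation. Awasthi, Blum and Sheffet [ABS10] gave a PTAS whose exponent depends on $\alpha$. Agarwal, Jaiswal and Pal [AJP15] analyzed $k$-means++ in this setting. Theorem 3.1 shares their theme that a standard algorithm suffices when clusters are large, and its averaging inequality is standard. Deleting the endpoints of a maximal matching, as we do in Lemma 3.1, is the textbook approximation for vertex cover.

## 2 Definitions and Preliminaries

Let $S$ be a set of $n$ points in a metric space $(X,d)$. A *$k$-clustering* $\mathcal C$ partitions $S$ into sets $C_1,\dots,C_k$. As in [BBG09, Lemma A.1], some of them may be empty. The *$k$-median* ($p=1$) and *$k$-means* ($p=2$) objectives are
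$$\Phi_p(\mathcal C)=\sum_i\min_{c\in X}\sum_{x\in C_i}d(x,c)^p .$$
The *min-sum* objective, summed over ordered pairs, and the *balanced $k$-median* objective are
$$\Phi_\Sigma(\mathcal C)=\sum_i\sum_{x,y\in C_i}d(x,y),\qquad \Psi(\mathcal C)=\sum_i|C_i|\min_{c\in X}\sum_{x\in C_i}d(x,c).$$
We write $\mathrm{OPT}$ for the optimal value of the objective under discussion.

The target clustering is $T_1,\dots,T_k$. The *error* of $\mathcal C$ is $\min_\sigma\frac1n\sum_i|T_i\setminus C_{\sigma(i)}|$, where $\sigma$ ranges over permutations of $[k]$. We call $\mathcal C$ *$\epsilon$-close* to the target if its error is less than $\epsilon$.

**Definition 1 (The $(c,\epsilon)$-property).** An instance has the $(c,\epsilon)$-property if every $k$-clustering of cost at most $c\cdot\mathrm{OPT}$ is $\epsilon$-close to the target.

From now on the instance has the $(1+\alpha,\epsilon)$-property, and
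$$t=\epsilon n .$$
Like the proofs in [BBG09], we treat $t$ as a positive integer. Rounding $\epsilon$ up to $\lceil\epsilon n\rceil/n$ changes neither the property nor the meaning of $\epsilon$-close. We also assume $\mathrm{OPT}>0$, since otherwise grouping coincident points is optimal and hence $\epsilon$-close.

Fix an optimal clustering $\mathcal C^*$, and let $n_i=|C_i^*|$. For the objectives with centers, let $c_i$ be the center of $C_i^*$. Since $\mathcal C^*$ is $\epsilon$-close, we may number its clusters so that
$$\text{fewer than } t \text{ points lie outside } \textstyle\bigcup_i (C_i^*\cap T_i). \tag{2.1}$$
In particular, $n_i>|T_i|-t$.

**Fact 2.1 ([AGK+04, ANSW17]).** *In polynomial time one can find $k$ centers of cost at most $7\,\mathrm{OPT}$ for $k$-median, and at most $40\,\mathrm{OPT}$ for $k$-means.*

The cited guarantees are $3+\delta$ and $9+\delta$, for any fixed $\delta>0$, relative to the best centers in $S$. Moving centers from $X$ to their nearest points in $S$ at most doubles each point's distance to its center, which gives the stated constants.

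## 3 The $k$-Median Problem

Section 3.1 shows that deleting a few points leaves well-separated clusters. Section 3.2 treats large clusters, and Section 3.3 treats clusters of any size. Lemmas 3.1 and 3.4 apply to every objective and are reused in Sections 4 and 5.

### 3.1 Consequences of the $(c,\epsilon)$-Property

Suppose we have chosen sets $Y_i\subseteq C_i^*\cap T_i$ and declared some ordered pairs $(i,j)$, $i\ne j$, to be *conflicts*. A *link* is a pair $(x,y)\in Y_i\times Y_j$ for which $(i,j)$ is a conflict. To *use* the link is to move $x$ from $C_i^*$ to $C_j^*$. Links are *disjoint* if they share no point.

**Lemma 3.1 (Pairing).** *Suppose that using any $t$ disjoint links raises the cost of $\mathcal C^*$ by at most $\alpha\,\mathrm{OPT}$. Then by deleting fewer than $2t$ points we obtain sets $X_i\subseteq Y_i$ such that, for every conflict $(i,j)$, one of $X_i,X_j$ is empty. If $|Y_i|\ge t$ for all $i$, no deletion is needed.*

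**Proof.** Suppose there are $t$ disjoint links, and use them. The two points of each link now share a cluster but belong to different target clusters, so every permutation misclassifies at least one of them. We have a $(1+\alpha)$-approximation with at least $t$ misclassified points, a contradiction.

Hence a maximal family of disjoint links has fewer than $t$ members. Deleting their endpoints destroys all links. If all $|Y_i|\ge t$, a single conflict would supply $t$ disjoint links, so there are no conflicts. ∎

We call the sets $X_i$ *cores*. Their points are *good*, and all other points are *bad*. Given a scale $r$, call a set $A\subseteq S$ *tight* if it lies in a ball of radius $2r$ centered at a point of $S$.

**Lemma 3.2 (Cores).** *For $k$-median, let $0<r\le\alpha\,\mathrm{OPT}/(6t)$. There are tight cores $X_i\subseteq T_i$ such that no tight set meets two of them and fewer than $3t+\mathrm{OPT}/r$ points are bad.*

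**Proof.** Let $Y_i=\{x\in C_i^*\cap T_i: d(x,c_i)\le r\}$. By (2.1) and Markov's inequality, these sets miss fewer than $t+\mathrm{OPT}/r$ points. Declare $(i,j)$ a conflict if $d(c_i,c_j)\le 6r$. With the centers held fixed, using a link costs at most $6r\le\alpha\,\mathrm{OPT}/t$, so Lemma 3.1 supplies the cores.

Each core is within $2r$ of any of its points, so it is tight. If a ball of radius $2r$ met both $X_i$ and $X_j$, its center would be within $3r$ of both $c_i$ and $c_j$. Then $(i,j)$ would be a conflict between nonempty cores. ∎

### 3.2 The Case of Large Clusters

A set $Z$ of at most $k$ centers *induces* a clustering, in which each point goes to a nearest center and ties are broken arbitrarily.

**Lemma 3.3.** *Suppose all $|T_i|\ge2t$, and $d(c_i,Z)+d(c_j,Z)\le\alpha\,\mathrm{OPT}/t$ for all $i\ne j$. Then the clustering induced by $Z$ is $\epsilon$-close to the target.*

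**Proof.** Let $z_i$ be a point of $Z$ nearest to $c_i$. Let $f:S\to[k]$ be any labeling for which $z_{f(x)}$ is nearest to $x$ among $z_1,\dots,z_k$. We claim that $f$ differs from the target labels on fewer than $t$ points.

Suppose not. Start from $\mathcal C^*$, which has fewer than $t$ wrong labels. Take points that $\mathcal C^*$ labels correctly and $f$ labels wrongly, and give them their $f$-labels until exactly $t$ labels are wrong. This moves at most $t$ points. A point $x$ moved from $i$ to $j$ satisfies
$$d(x,c_j)\le d(x,z_j)+d(c_j,Z)\le d(x,z_i)+d(c_j,Z)\le d(x,c_i)+\alpha\,\mathrm{OPT}/t,$$
so the result is a $(1+\alpha)$-approximation. At least half of each $T_i$ still has label $i$, so the identity is an optimal permutation. The error is therefore exactly $\epsilon$, a contradiction.

If $z_i=z_j$ for some $i\neq j$, we could choose $f$ never to use label $j$. It would mislabel all of $T_j$, contrary to the claim. So the $z_i$ are distinct and exhaust $Z$, and the claim applies to the induced clustering. ∎

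**Theorem 3.1 ($k$-Median: Large Clusters).** *Suppose all $|T_i|\ge(2+(1+\beta)/\alpha)\epsilon n$. Then any set $Z$ of at most $k$ centers with $\sum_x d(x,Z)\le\beta\,\mathrm{OPT}$ induces a clustering that is $\epsilon$-close to the target.*

**Proof.** Sum the inequality $d(c_i,Z)\le d(c_i,x)+d(x,Z)$ over all $i$ and all $x\in C_i^*$ to get
$$\sum_i n_i\,d(c_i,Z)\le(1+\beta)\,\mathrm{OPT}.$$
Every $n_i$ is at least $(1+\beta)t/\alpha$. Hence $\sum_i d(c_i,Z)\le\alpha\,\mathrm{OPT}/t$, and Lemma 3.3 applies. ∎

Taking $\beta=7$ from Fact 2.1 proves Theorem 1.1(b).

### 3.3 An Algorithm for Clusters of Any Size

We state the greedy algorithm of [BBG09] for an arbitrary family of tight sets that includes the singletons and the empty set.

> **Algorithm 1 (Greedy)**
>
> **Step 1:** For $j=1,\dots,n$, let $A_j$ be a largest tight subset of $S\setminus(A_1\cup\dots\cup A_{j-1})$.
>
> **Step 2:** Call the points outside $A_1\cup\dots\cup A_k$ *uncovered*. Output $A_1,\dots,A_k$, with the uncovered points distributed arbitrarily.

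The sets $A_j$ partition $S$, and their sizes are nonincreasing. For the tight sets of Section 3.1, each round only has to compare $n$ balls.

**Lemma 3.4 (Greedy Recovery).** *Let $X_i\subseteq T_i$ be tight cores with at most $b$ bad points. Suppose that, for each $i$, any tight set that meets $X_i$ and has at least $|X_i|$ points meets no other core. Then Algorithm 1 leaves at most $b$ points uncovered and misclassifies at most $3b$.*

**Proof.** For each nonempty core $X_i$, let $F_i$ be the first set $A_j$ that meets it. All of $X_i$ was available when $F_i$ was chosen, so
$$|F_i|\ge|X_i|. \tag{3.1}$$
Thus $F_i$ meets no other core, and the $F_i$ are distinct. There are at most $k$ of them, and by (3.1) they contain at least $n-b$ points. So do the $k$ largest sets $A_1,\dots,A_k$.

Inequality (3.1) also says that $|X_i\setminus F_i|\le|F_i\setminus X_i|$. The sets $F_i\setminus X_i$ are disjoint and consist of bad points, so $\sum_i|X_i\setminus F_i|\le b$.

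Match $T_i$ with $F_i$ whenever $F_i$ is among $A_1,\dots,A_k$, and extend this to a permutation. A misclassified point is bad, is uncovered, or lies in some $X_i\setminus F_i$. There are at most $b$ points of each kind. ∎

Call $L$ a *$\beta$-estimate* if $\mathrm{OPT}/\beta\le L\le\mathrm{OPT}$. The cost of a $\beta$-approximation, divided by $\beta$, is such an estimate.

**Theorem 3.2 ($k$-Median: General Case).** *Given a $\beta$-estimate $L$, Algorithm 1 with $r=\alpha L/(6t)$ has error at most $(9+18\beta/\alpha)\epsilon$.*

**Proof.** By Lemma 3.2, we may apply Lemma 3.4 with $b=(3+6\beta/\alpha)t$. ∎

Fact 2.1 supplies a 7-estimate, which proves Theorem 1.1(a) for $k$-median.

## 4 The $k$-Means Problem

For $k$-means only the scale changes.

**Theorem 4.1.** *Given a $\beta$-estimate $L$ for $k$-means, Algorithm 1 with $r^2=\alpha L/(49t)$ has error at most $(9+147\beta/\alpha)\epsilon$.*

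**Proof.** Define tight sets, the sets $Y_i$ and conflicts as in Lemma 3.2. By (2.1) and Markov's inequality, the $Y_i$ miss fewer than $t+\mathrm{OPT}/r^2$ points. Using a link leaves the moved point within $7r$ of its new center, at a cost of at most $49r^2\le\alpha\,\mathrm{OPT}/t$. So Lemma 3.1 supplies cores with at most $b=(3+49\beta/\alpha)t$ bad points.

The second paragraph of the proof of Lemma 3.2 uses only the triangle inequality. It again shows that the cores are tight and that no tight set meets two of them. Now apply Lemma 3.4. ∎

Fact 2.1 supplies a 40-estimate, which completes the proof of Theorem 1.1(a).

## 5 The Min-Sum Clustering Problem

We treat min-sum and balanced $k$-median together. Set $\kappa=46$ for $\Phi_\Sigma$ and $\kappa=23$ for $\Psi$. These objectives force larger clusters to have smaller radii. Accordingly, we now call $A\subseteq S$ *tight* at scale $r$ if some $v\in S$ satisfies
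$$|A|\cdot d(v,x)\le 2r\quad\text{for all }x\in A .$$
Algorithm 1 still runs in polynomial time: in each round, for each $v$ and $m$, test the $m$ remaining points nearest to $v$.

### 5.1 Cores for Min-Sum Clustering

**Lemma 5.1.** *Let $0<r\le\alpha\,\mathrm{OPT}/(\kappa t)$. There are tight cores $X_i\subseteq C_i^*\cap T_i$ with the following properties.*

*(i) A tight set that meets both $X_i$ and another core has fewer than $n_i/2$ points.*

*(ii) Fewer than $3t+\mathrm{OPT}/r$ points are bad. If all $|T_i|\ge 2t+\mathrm{OPT}/r$, then fewer than $t+\mathrm{OPT}/r$ are bad.*

**Proof.** Let $D_i=\sum_{x\in C_i^*}d(x,c_i)$. For min-sum, choose $c_i\in C_i^*$ to minimize this sum, or arbitrarily if $C_i^*$ is empty. Then $\sum_i n_iD_i\le\mathrm{OPT}$, by definition for $\Psi$ and by averaging for $\Phi_\Sigma$.

If $D_i>r$, let $Y_i=\emptyset$. Otherwise let
$$Y_i=\{x\in C_i^*\cap T_i:\ n_i\,d(x,c_i)\le r\}.$$
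In either case we discard at most $n_iD_i/r$ points of $C_i^*\cap T_i$, in the second case by Markov's inequality. So the $Y_i$ miss fewer than $t+\mathrm{OPT}/r$ points. Declare $(i,j)$ a conflict if $n_j\le n_i$ and $n_j\,d(c_i,c_j)\le10r$.

Use $t$ disjoint links, and suppose $C_j^*$ receives $s>0$ points. Each newcomer has its own partner in $Y_j$, so $s\le n_j$ and $D_j\le r$. A newcomer from $Y_i$ is within $r/n_i+10r/n_j\le11r/n_j$ of $c_j$. Departures cannot raise the cost of a cluster. Hence the cost of $C_j^*$ grows by at most
$$sD_j+(n_j+s)\,s\,\frac{11r}{n_j}\le 23sr\qquad\text{for }\Psi,$$
$$2s\,(11r+D_j)+s^2\,\frac{22r}{n_j}\le 46sr\qquad\text{for }\Phi_\Sigma .$$
In the second line, the two terms count pairs with one newcomer and with two newcomers. The total increase is at most $\kappa tr\le\alpha\,\mathrm{OPT}$, so Lemma 3.1 supplies the cores. It also gives (ii), since the size assumption there implies that all $|Y_i|\ge t$.

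Each core is tight, with any of its points serving as $v$. For (i), let a tight set $A$ contain $x\in X_i$ and $y\in X_j$, where $i\ne j$ and the indices are named so that $n_j\le n_i$. Since $(i,j)$ is not a conflict, $d(x,y)>8r/n_j$. Tightness gives $d(x,y)\le4r/|A|$. Thus $|A|<n_j/2\le n_i/2$. ∎

### 5.2 The Greedy Algorithm for Min-Sum and Balanced $k$-Median

**Theorem 5.1 (Estimated Optimum).** *Given a $\beta$-estimate $L$, Algorithm 1 with $r=\alpha L/(\kappa t)$ has error at most $6(3+\kappa\beta/\alpha)\epsilon$, for clusters of any size.*

**Proof.** Take the cores of Lemma 5.1, and replace every core with $|X_i|<n_i/2$ by the empty set. Such a core is outnumbered by the bad points in $C_i^*$, so the number of bad points at most doubles. By (i), Lemma 3.4 now applies with $b=2(3+\kappa\beta/\alpha)t$. ∎

**Theorem 5.2 (Unknown Optimum).** *If all $|T_i|\ge(5+4\kappa/\alpha)\epsilon n$, then in polynomial time we can find a clustering with error at most $(2+2\kappa/\alpha)\epsilon$.*

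**Proof.** Let $b=(1+\kappa/\alpha)t$, so that every $n_i>4b$. The family of tight sets grows with $r$. It changes only at the values $r=m\,d(u,v)/2$, where $m\in[n]$ and $u,v\in S$. Run Algorithm 1 at these values in increasing order, and return the first output that leaves at most $b$ points uncovered.

For the analysis, take the cores of Lemma 5.1 at the scale $r^*=\alpha\,\mathrm{OPT}/(\kappa t)$. By (ii), fewer than $b$ points are bad, so every $|X_i|>n_i/2$. By (i) and Lemma 3.4, any run at scale $r^*$ leaves at most $b$ points uncovered. We therefore stop at some $r\le r^*$, and our sets $A_1,\dots,A_k$ are tight at scale $r^*$.

Give each point of $C_i^*$ mass $1/n_i$, so that the total mass is $k$. Let $\mu_j$ be the mass of the good points in $A_j$. At most $2b$ points are bad or uncovered, and each has mass below $1/(4b)$. Hence
$$\mu_1+\dots+\mu_k>k-\tfrac12 . \tag{5.1}$$
If $A_j$ meets at most one core, then $\mu_j\le1$. If it meets several, then by (i) each of its good points has mass below $1/(2|A_j|)$, and so $\mu_j<\frac12$. Thus every $\mu_j\le 1$, and (5.1) forces every $\mu_j>\frac12$.

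It follows that each $A_j$ meets exactly one core $X_i$ and contains more than half of $C_i^*$. The $A_j$ are disjoint, so this matches them bijectively with the cores. Under this matching only bad or uncovered points can be misclassified. ∎

Theorems 5.1 and 5.2 prove Theorem 1.1(c).

## 6 Conclusions and Open Questions

The $O(\epsilon+\epsilon/\alpha)$ guarantees rest on Lemmas 3.1 and 3.4, neither of which depends on the objective. The objective enters only through Markov's inequality and the cost of using links, so the method may apply to other objectives as well.

Two questions are not settled here. Can the same error be achieved for min-sum with neither large clusters nor an estimate of the optimum? And how small can the target clusters be while error below $\epsilon$ remains achievable for $k$-median in polynomial time?

## References

[ABB+19] P. Awasthi, A. Bakshi, M.-F. Balcan, C. White, and D. P. Woodruff. Robust communication-optimal distributed clustering algorithms. In *ICALP*, 2019. arXiv:1703.00830.

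[ABS10] P. Awasthi, A. Blum, and O. Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. In *FOCS*, 2010.

[AGK+04] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 33(3):544–562, 2004.

[AJP15] M. Agarwal, R. Jaiswal, and A. Pal. $k$-means++ under approximation stability. *Theoret. Comput. Sci.*, 588, 2015.

[ANSW17] S. Ahmadian, A. Norouzi-Fard, O. Svensson, and J. Ward. Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms. In *FOCS*, 2017.

[BB09] M.-F. Balcan and M. Braverman. Finding low error clusterings. In *COLT*, 2009.

[BBG09] M.-F. Balcan, A. Blum, and A. Gupta. Approximate clustering without the approximation. In *SODA*, 2009.

[BBG13] M.-F. Balcan, A. Blum, and A. Gupta. Clustering under approximation stability. *J. ACM*, 60(2), 2013.

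[GRS14] R. Gupta, T. Roughgarden, and C. Seshadhri. Decompositions of triangle-dense graphs. In *ITCS*, 2014.

[Rou14] T. Roughgarden. CS264: Beyond Worst-Case Analysis, Lecture 6: Clustering in approximation-stable instances. Lecture notes, 2014.

[SYZ10] F. Schalekamp, M. Yu, and A. van Zuylen. Clustering with or without the approximation. In *COCOON*, 2010.
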